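# Sparse Gaussian Kernel Regression Without the Compression Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy algorithms such as Kernel Matching Pursuit (KMP) and Kernel Polytope Faces Pursuit (KPFP) build a regressor from $k$ of the $m$ training examples. Diethe and Hussain bounded the estimation error of any such algorithm by a term of order $\sqrt{k\ln m/m}$. We show that for the Gaussian kernel the logarithm can be removed. In every fixed input dimension $n$, bounded regressors have estimation error $O(\sqrt{k/m})$, whatever the algorithm, the kernel width and the size of the coefficients. For regressors of supremum $B$ whose predictions are clipped to $[0,1]$, we obtain the order $\sqrt{kn\ln(n+\ln(ekB))/m}$ with an absolute constant. The first rate is optimal in $k$ and $m$. The second is optimal in all four parameters over a range that we specify. We also show that the logarithm cannot be removed for arbitrary kernels.

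**Keywords:** Sparse regression, Gaussian kernel, Sample Compression Bounds, Fat-shattering dimension, Fock space, Theta functions.

## 1 Introduction

A sparse kernel regressor has the form
$$f=\sum_{j=1}^k\alpha_jK(c_j,\cdot),\tag{1}$$
where the centres $c_j\in\mathbb R^n$ are selected from $m$ training inputs. KMP [25] and KPFP [9] are two ways of making the selection. If the centres were fixed in advance, the true and empirical errors of a bounded regressor would differ by $O(\sqrt{k/m})$. This paper asks how much more the selection costs.

Building on the analysis of KMP in [13], Diethe and Hussain [9, Theorem 1] combined a pseudo-dimension bound with a union bound over the $\binom mk$ selections. For $[0,1]$-valued regressors, the squared loss, bounded feature vectors and fixed confidence, their estimation error has order
$$\sqrt{\frac{k\ln(em/k)+k\ln m}{m-k}}.\tag{2}$$
They specialised this to the Gaussian kernel, and gave a version proportional to the norm of the weight vector $\mathbf w$. In their experiments that norm dominated the bound.

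Chaining [24] removes the second term in the numerator of (2), but not the first. The cost of selection is also present in recent compression bounds for real-valued losses [2,16], and it is necessary for general agnostic compression schemes [11]. Stable schemes can avoid it [5], but stability is a restriction on the algorithm.

One can instead treat (1) as a Gaussian network with free centres. Its pseudo-dimension is $O(k^4n^2)$ [14], and such networks can have VC-dimension superlinear in their number of parameters [22]. The covering bounds of [15,19] depend on $\ln\|\boldsymbol\alpha\|_1$, which can be arbitrarily large for a bounded $f$ with nearby centres. Bounds for balls of the kernel space are either linear in $\|\mathbf w\|_2$ [1], or polylogarithmic with an exponent growing with $n$ and a dependence on the size of the domain [3,23]. To our knowledge, the rate $\sqrt{k/m}$ has not been established for multivariate inputs.

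For the Gaussian kernel we replace (2) by
$$\min\Big\{C_nB,\;C\sqrt{n\ln\big(n+\ln(ekB)\big)}\Big\}\sqrt{\frac km},\tag{3}$$
where $B=\max\{1,\sup_{\mathbb R^n}|f|\}$, the constant $C$ is absolute, and $C_n$ depends only on $n$. Predictions are clipped to $[0,1]$. When $f$ maps $\mathbb R^n$ to $[0,1]$, clipping has no effect and $B=1$.

The proof does not enumerate the selections. Its main step shows that a bounded sum of $k$ Gaussians is concentrated in space and frequency near $5k$ points, however much its terms cancel. These points form connected clusters, so there are few possible configurations. Section 2 proves this and derives (3). Section 3 gives the lower bounds, including one showing that a general improvement in the order of (2) has to use properties of the kernel.

## 2 Sparse Gaussian Kernel Regression

### 2.1 Preliminaries

We take $K(x,x')=e^{-\pi|x-x'|^2}$ on $\mathbb R^n$. Any other fixed width reduces to this one by rescaling the inputs. Let $G_{k,B}$ be the class of functions (1), with arbitrary real coefficients and arbitrary centres in $\mathbb R^n$, that satisfy $|f|\le B$ on $\mathbb R^n$. We fix one representation of each such function. The constants $C$ and $C_n$ may change from line to line.

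**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $[f]$ | $f$ clipped to $[0,1]$ |
| $z=u+iv$ | Point of $\mathbb C^n$, with position $u$ and frequency $v$ |
| $z\cdot w$ | The bilinear product $\sum_jz_jw_j$ |
| $b_f$ | Space-frequency transform of $f$ |
| $\Pi_f$, $\rho_f$ | Finite set near which $b_f$ is concentrated, and the distance to it |
| $\ell$ | Localisation length, of order $n^{3/2}$ |

The *$r$-components* of a finite set are the connected components of the graph joining points at distance at most $r$. We shall repeatedly use
$$\int_{\mathbb C^n}e^{-|w|/r}\,dw=\frac{(2n)!}{n!}\pi^nr^{2n}\le(2\pi nr^2)^n.\tag{4}$$

The *Fock space* consists of the entire functions that are square integrable against $e^{-\pi|w|^2}dw$ (see [10, Chapter 3]). Its normalised reproducing kernels $\kappa_z(w)=e^{\pi w\cdot\bar z-\pi|z|^2/2}$ satisfy
$$|\langle\kappa_z,\kappa_w\rangle|=|\kappa_z(w)|e^{-\pi|w|^2/2}=e^{-\pi|z-w|^2/2}.$$
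For $f\in G_{k,B}$ put $a_j=\alpha_je^{-\pi|c_j|^2/2}$ and define
$$\Lambda_f(g)=\sum_{j=1}^ka_jg(c_j),\qquad b_f(z)=\Lambda_f(\kappa_z).$$
Evaluating a Gaussian integral for each term of (1) gives
$$b_f(u+iv)=2^{n/2}e^{i\pi u\cdot v}\int_{\mathbb R^n}f(x)e^{-\pi|x-u|^2}e^{-2\pi ix\cdot v}\,dx.$$
The triangle inequality and Plancherel's theorem therefore give
$$|b_f|\le2^{n/2}B,\qquad\sup_u\Big(\int|b_f(u+iv)|^2dv\Big)^{1/2}\le2^{n/2}B.\tag{5}$$

If $g$ is entire and $g(w)e^{-\pi|w|^2/2}$ is bounded, the reproducing formula $g(c)=\int g(w)e^{\pi c\cdot\bar w-\pi|w|^2}dw$ holds. Hence
$$\Lambda_f(g)=\int g(w)e^{-\pi|w|^2/2}\,b_f(w)\,dw.\tag{6}$$
Taking $g(w)=\exp\big(-\pi(w-x)\cdot(w-x)+\pi w\cdot w/2\big)$ recovers $f$:
$$f(x)=\int H_x(z)b_f(z)\,dz,\qquad|H_x(u+iv)|=e^{-\pi|u-x|^2},\tag{7}$$
where $H_x$ does not depend on $f$.

We also need Hörmander's theorem [12, Theorem 4.4.2]. Let $\varphi$ be plurisubharmonic on $\mathbb C^n$, and let $\omega$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\varphi}<\infty$. Then $\bar\partial g=\omega$ has a locally square integrable solution with
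$$\int|g|^2e^{-\varphi}(1+|w|^2)^{-2}\,dw\le\int|\omega|^2e^{-\varphi}\,dw.\tag{8}$$

### 2.2 Localisation

We first construct entire functions that equal one at all the centres and are small near a given point. Prescribing values through singular weights in (8) is a device of Bombieri [4].

**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that the following holds with $\ell=C_0n^{3/2}$. For every nonempty $Z\subset\mathbb R^n$ with $|Z|\le k$, there is a set $\Pi\subset\mathbb C^n$ containing $Z$, with $|\Pi|\le5k$, such that:*

1. *every $\ell$-component of $\Pi$ meets $Z$;*
2. *whenever $\operatorname{dist}(z,\Pi)\ge\ell$, some entire function $h$ satisfies $h(c-z)=1$ for all $c\in Z$, and $|h(w)|\le100^{-n}e^{|w|^2}$ for all $w$.*

*Proof.* We work at unit scale and rescale at the end. Let $V$ be the span of $\{\kappa_c:c\in Z\}$, and let $Q(z)$ be the squared norm of the projection of $\kappa_z$ onto $V$. The open set $U=\{Q>1/2\}$ contains $Z$. Let $E$ be the union of the connected components of $U$ that meet $Z$.

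Put $r_0=2\sqrt n$, and consider a finite subset $\Pi_0$ of $E$ with pairwise distances at least $r_0$. By a volume comparison, at most $(2j+3)^{2n}$ of its points lie at distance between $jr_0$ and $(j+1)r_0$ from a given one. The Gram matrix of $(\kappa_p)_{p\in\Pi_0}$ thus has absolute row sums at most
$$1+\sum_{j\ge1}\big((2j+3)^2e^{-2\pi j^2}\big)^n\le2.$$
It follows that $\sum_p|\langle g,\kappa_p\rangle|^2\le2$ for every unit vector $g$. Summing over an orthonormal basis of $V$ gives $\sum_pQ(p)\le2k$, so $|\Pi_0|\le4k$.

Take $\Pi_0$ maximal and put $\Pi=\Pi_0\cup Z$. The open balls of radius $r_0$ around $\Pi_0$ cover $E$. Each component of $E$ is connected and meets $Z$, so every $2r_0$-component of $\Pi$ meets $Z$.

Next we construct a weight. If $(g_j)$ is an orthonormal basis of $V^\perp$, then
$$\ln(1-Q(z))+\pi|z|^2=\ln\sum_j|g_j(z)|^2,$$
which is plurisubharmonic. Define $\psi=-\ln2$ on the open set $U\setminus E$, and $\psi=\ln(1-Q)$ elsewhere. Since $Q=1/2$ on the boundary of $U\setminus E$, the function $e^\psi$ is continuous.

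The function $\psi+\pi|z|^2$ is again plurisubharmonic. On $U\setminus E$ the local submean inequality is clear. At any other point it holds because $\psi\ge\ln(1-Q)$ everywhere, with equality at that point. Moreover $\psi\le0$ everywhere, and $\psi\ge-\ln2$ outside $E$. Near each $c\in Z$ we have
$$e^{\psi(z)}\le1-|\langle\kappa_z,\kappa_c\rangle|^2\le\pi|z-c|^2.\tag{9}$$

Now suppose that $\operatorname{dist}(z,\Pi)\ge2r_0$, so that $\operatorname{dist}(z,E)\ge2$. Choose a smooth $\chi:\mathbb C^n\to[0,1]$ that equals one for $|w|\le1/2$, vanishes for $|w|\ge1$, and has $|\bar\partial\chi|\le3$. Apply (8) with $\omega=\bar\partial\chi$ and
$$\varphi(w)=n\psi(z+w)+\pi n|w|^2+4n\ln|w|.$$
This weight is plurisubharmonic because $|z+w|^2-|w|^2$ is pluriharmonic in $w$. On the support of $\omega$ we have $e^{-\varphi}\le32^n$, so the right side of (8) is at most $C^n$. With $g$ the resulting solution, $h=1-\chi+g$ is entire.

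Near $c-z$ we have $g=h-1$, and $e^{-\varphi}$ is not integrable there by (9). Hence $h(c-z)=1$. Near the origin we have $g=h$, and $|h|^2|w|^{-4n}$ is integrable. Hence $h$ vanishes there to order at least $n$.

To bound $h$, note that $e^{\varphi(w)}(1+|w|^2)^2\le e^{8n|w|^2}$. The mean value property on a unit ball, whose volume is $\pi^n/n!$, together with Cauchy–Schwarz and (8), gives $|h(w)|\le(C\sqrt n)^ne^{8n|w|^2}$. Applying the Schwarz lemma when $|w|\le1$, we obtain for all $w$
$$|h(w)|\le(C\sqrt n\,|w|)^ne^{8n|w|^2}.$$

Finally, apply this construction to $Z/L$ and dilate by $L$. Since $|w|^n\le n^{n/2}e^{|w|^2/2}$, the dilated function is bounded by
$$(Cn/L)^ne^{(1/2+8n/L^2)|w|^2}.$$
Take $L$ to be a large absolute multiple of $n$, and $\ell=2r_0L$. □

Let $\Pi_f$ be the set that Lemma 1 assigns to the centres of $f$. Write
$$\rho_f(z)=\operatorname{dist}(z,\Pi_f),\qquad A=2^{1+n/2}e^\ell B.$$
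An exponential weighting argument, in the manner of Combes and Thomas [7], gives decay away from $\Pi_f$.

**Lemma 2.** *Every $f\in G_{k,B}$ satisfies*
$$|b_f|\le Ae^{-\rho_f},\qquad\sup_u\int\big(|b_f|e^{\rho_f}\big)^2(u+iv)\,dv\le A^2.$$

*Proof.* Suppose that $\rho_f(z)\ge\ell$, and take $h$ from Lemma 1. Then $b_f(z)=\Lambda_f\big(\kappa_z\,h(\cdot-z)\big)$, so (6) gives
$$|b_f(z)|\le100^{-n}\int e^{-|w|^2/2}|b_f(z+w)|\,dw.$$
Put $F=|b_f|e^{\rho_f}$. As $\rho_f$ is 1-Lipschitz, for every $z\in\mathbb C^n$ we have
$$F(z)\le e^\ell|b_f(z)|+\int100^{-n}e^{|w|-|w|^2/2}F(z+w)\,dw.$$
The convolution kernel has mass at most $e(4\pi/100)^n<1/2$. Let $\|\cdot\|$ be either the supremum norm or the mixed norm in (5). Both are translation invariant, and $\|F\|<\infty$ because $b_f$ has Gaussian decay. Minkowski's inequality gives $\|F\|\le e^\ell\|b_f\|+\|F\|/2$, and (5) completes the proof. □

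We now count the configurations relevant to a given set of inputs. Rounding coordinates to the lattice $(\ell/\sqrt n)(\mathbb Z^n+i\mathbb Z^n)$ moves each point by less than $\ell$. A *cell* is a cube of $\mathbb R^n$ consisting of the points with a given rounding.

**Lemma 3.** *Let $X\subset\mathbb R^n$ be a nonempty finite set meeting $J$ cells, and put $\Delta(u)=\operatorname{dist}(u,X)$. There is a family $\mathcal T$ of subsets of $\mathbb C^n$, each of size at most $15k$, with*
$$\ln|\mathcal T|\le Ck\big(n+\ln(1+J/k)\big),$$
*such that each $f\in G_{k,B}$ can be assigned a set $T\in\mathcal T$ satisfying*
$$\operatorname{dist}(z,T)\le4\rho_f(z)+4\Delta(u)+\ell\qquad\text{for all }z=u+iv.\tag{10}$$

*Proof.* Consider an $\ell$-component of $\Pi_f$ with $s$ points. It contains a real point $c$ and lies within distance $s\ell$ of $c$. Let $x\in X$ be nearest to $c$.

If $|x-c|\le2s\ell$, keep the component and add $2s$ equally spaced points leading from $c$ to $x$. Otherwise replace the component by $\{x\}$. In the second case, every point $p$ of the component and every $z$ satisfy
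$$|x-c|\le s\ell+|z-p|+\Delta(u).$$
Since $s\ell<|x-c|/2$, this gives $|x-c|\le2(|z-p|+\Delta(u))$, and so
$$|z-x|\le|z-p|+\tfrac32|x-c|\le4\big(|z-p|+\Delta(u)\big).$$
Treat every component in this way and round the result. We obtain a set $T$ of at most $15k$ lattice points that satisfies (10).

Every $3\ell$-component of $T$ contains a rounded point of $X$, which we choose as its root. There are at most $\binom{J+15k}{15k}$ possible sets of roots. By a volume comparison, at most $(16\pi e)^n$ lattice points lie within $3\ell$ of a given one. Given the roots, depth-first traversals of spanning trees therefore describe $T$ by a word of length at most $30k$ over an alphabet of size $C^n$. Multiplying the two counts proves the bound. □

### 2.3 Capacity Estimates

The first estimate is sharp in $k$ and $m$.

**Lemma 4.** *For any $x_1,\dots,x_m\in\mathbb R^n$ and independent standard normal variables $\epsilon_t$,*
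$$\mathbb E\sup_{f\in G_{k,B}}\sum_{t=1}^m\epsilon_tf(x_t)\le C_nB\sqrt{km}.$$

*Proof.* First consider a nonempty subsequence $X$ of the inputs that meets $J$ cells and has at most $\mu$ terms in each. Sums over $t$ now run over this subsequence, and $|X|$ is its length. Put $W=\min\{|X|,\mu k\}$. We claim that
$$\mathbb E\sup_f\sum_t\epsilon_tf(x_t)\le C_nB\sqrt{Wk\ln(e+J/k)}.\tag{11}$$

Let $s(u)=\sum_te^{-\pi|u-x_t|^2}$ and $\xi(z)=\sum_t\epsilon_tH_{x_t}(z)$, so that $\mathbb E|\xi(z)|^2\le s(u)$. By (7) and Cauchy–Schwarz,
$$\Big|\sum_t\epsilon_tf(x_t)\Big|^2\le\int s\,e^{\Delta+\rho_f}|b_f|^2\,dz\;\int\frac{|\xi|^2}{s}e^{-\Delta-\rho_f}\,dz.$$

Since $se^\Delta\le\sum_te^{|u-x_t|-\pi|u-x_t|^2}$, the function $se^\Delta$ has integral at most $C_n|X|$ over $\mathbb R^n$ and supremum at most $C_n\mu$. The second estimate of Lemma 2 bounds the first factor by $C_nB^2|X|$. The first estimate, with (4), bounds it by $C_nB^2\mu k$. So the first factor is at most $C_nB^2W$.

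For all $f$ assigned to a fixed $T\in\mathcal T$, inequality (10) bounds the second factor by
$$e^{\ell/4}\int\frac{|\xi|^2}{s}e^{-\operatorname{dist}(z,T)/4}\,dz,$$
whose expectation is at most $C_nk$. The supremum $Y_T$ of $\sum_t\epsilon_tf(x_t)$ over these $f$ thus satisfies $\mathbb EY_T\le C_nB\sqrt{Wk}$.

We also have
$$\sum_tf(x_t)^2\le\min\Big\{B^2|X|,\;B\int s|b_f|\,dz\Big\}\le C_nB^2W.$$
Each $Y_T$ is therefore a $C_nB\sqrt W$-Lipschitz function of $(\epsilon_t)$. Gaussian concentration gives
$$\mathbb E\max_TY_T\le\max_T\mathbb EY_T+C_nB\sqrt{W\ln|\mathcal T|},$$
and (11) follows from Lemma 3.

Now partition the whole sequence. Let $X_0$ consist of the inputs in cells holding more than $m/k$ inputs. For $j\ge1$, let $X_j$ consist of those in cells whose count lies in $(4^{-j}m/k,\,4^{1-j}m/k]$. For every $j\ge0$, we may apply (11) to $X_j$ with $J\le4^jk$ and $W\le4^{1-j}m$. The sum of these bounds is at most $C_nB\sqrt{km}\sum_j2^{-j}\sqrt{j+1}$. □

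The second estimate controls the dependence on $n$ and $B$. The *fat-shattering dimension* $\operatorname{fat}_\gamma(F)$ is the largest $d$ for which there are points $x_1,\dots,x_d$ and levels $r_1,\dots,r_d$ with the following property: for each $\sigma\in\{\pm1\}^d$, some $f_\sigma\in F$ has $\sigma_t(f_\sigma(x_t)-r_t)\ge\gamma$ for all $t$.

To bound it, we fold $b_f$ onto a torus of small volume, much as sparse Fourier algorithms hash frequencies into bins. The next lemma supplies the torus. It combines the averaging argument of Buser and Sarnak [6] with classical facts about theta functions.

**Lemma 5.** *Let $M$ be an even positive integer, and let $\phi$ be a finite positive combination of translates of $e^{-|w|/r}$, for some $r>0$. There are a lattice $\Gamma\subset\mathbb C^n$ and vector spaces $\Theta_1,\Theta_2,\dots$ of entire functions such that:*

1. *$\sum_{\lambda\in\Gamma\setminus\{0\}}\phi(\lambda)\le2M^{-n}\int\phi$;*
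2. *$\Theta_l\Theta_{l'}\subset\Theta_{l+l'}$ and $\dim\Theta_l\le(lM)^n$;*
3. *for every $z$, the function $\theta_z=\sum_{\lambda\in\Gamma}e^{-i\pi\operatorname{Im}(\lambda\cdot\bar z)}\kappa_{z+\lambda}$ belongs to $\Theta_1$.*

*Proof.* For $\tau>0$ and a real symmetric matrix $Y$, let
$$\Gamma=\{\tau(p+Yq)+iMq/\tau:\ p,q\in\mathbb Z^n\}.$$
Choose the entries of $Y$ on and above the diagonal independently and uniformly from $[0,1]$. For $q\ne0$, the vector $Yq$ is uniform modulo $\mathbb Z^n$. Indeed, for each nonzero $\nu\in\mathbb Z^n$, the expression $\nu\cdot Yq$ is a nonzero integer linear form in those entries. The expectation of the sum in part 1 is consequently
$$\sum_{p\ne0}\phi(\tau p)+\tau^{-n}\sum_{q\ne0}\int_{\mathbb R^n}\phi(u+iMq/\tau)\,du.$$
As $\tau\to\infty$, the first term tends to zero and the second, a Riemann sum, tends to $M^{-n}\int\phi$. Some choice of $\tau$ and $Y$ therefore satisfies part 1.

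Let $\Theta_l$ consist of the entire $g$ such that $g(w)=\kappa_\lambda(w)^lg(w-\lambda)$ for all $\lambda\in\Gamma$. The product rule is immediate. For $g\in\Theta_l$, the function $\tilde g(w)=g(w)e^{-\pi l\,w\cdot w/2}$ satisfies
$$\tilde g(w)=e^{\pi l(\lambda\cdot\lambda-|\lambda|^2)/2}\,e^{-2\pi il\,w\cdot\operatorname{Im}\lambda}\,\tilde g(w-\lambda).$$
Taking $q=0$ shows that $\tilde g$ is $\tau\mathbb Z^n$-periodic, so it has a Fourier expansion in the functions $e^{2\pi i\nu\cdot w/\tau}$. Taking general $q$ shows that the coefficient at $\nu$ determines the coefficient at $\nu+lMq$. This proves part 2.

The operators $W_zg(w)=\kappa_z(w)g(w-z)$ satisfy $W_\lambda W_z=e^{-i\pi\operatorname{Im}(\lambda\cdot\bar z)}W_{\lambda+z}$. Since $Y$ is symmetric, $\operatorname{Im}(\lambda\cdot\bar\lambda')\in M\mathbb Z$ for all $\lambda,\lambda'\in\Gamma$. As $M$ is even, $W_\lambda W_{\lambda'}=W_{\lambda+\lambda'}$ on $\Gamma$. The locally uniformly convergent series $\theta_z=\sum_\lambda W_\lambda W_z1$ is thus invariant under every $W_\lambda$, which is part 3. □

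The last part of the following proof uses Newman's rational approximation of the sign function [18]. It also uses a linear independence argument of the kind applied to zero patterns in [21].

**Lemma 6.** *For $0<\gamma\le B$,*
$$\operatorname{fat}_\gamma(G_{k,B})\le Ckn\ln\big(n+\ln(ekB/\gamma)\big).$$

*Proof.* By scaling we may take $\gamma=1$ and $B\ge1$. Suppose that $X=\{x_1,\dots,x_d\}$ is shattered, with $d\ge k$. Then $|r_t|\le B$, so
$$1\le\sigma_t\big(f_\sigma(x_t)-r_t\big)\le2B.$$
Let $R=\lceil C_1(n+\ln(ekB))^2\rceil$. Since $\ell=C_0n^{3/2}$, a sufficiently large absolute constant $C_1$ ensures that
$$15kAe^{1+\ell/4-R/8}(128\pi n)^n\le\tfrac14,\quad15kAe^{-R}(\pi R^2)^n\le\tfrac14,\quad300e\Big(\frac{96\pi n}R\Big)^n\le1.\tag{12}$$

*Step 1: a common region.* By Lemma 3, there is a set $\Sigma_0$ of at least $2^d/|\mathcal T|$ sign vectors whose functions are assigned the same $T$. Let $\Omega=\{z:\operatorname{dist}(z,T)\le R\}$. Partition it into measurable sets $\Omega_p$, $p\in T$, with $\Omega_p$ lying within distance $R$ of $p$. For $f=f_\sigma$ with $\sigma\in\Sigma_0$, Lemma 2 and (10) give
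$$|H_{x_t}b_f|\le Ae^{1-\Delta-\rho_f}\le Ae^{1+\ell/4}e^{-\operatorname{dist}(z,T)/4}.$$
By (4) and (12), restricting the integral (7) for $f(x_t)$ to $\Omega$ changes it by at most $1/4$.

*Step 2: folding.* Let $M$ be the least even integer with $M\ge k^{1/n}R^5$. Apply Lemma 5 to
$$\phi(\lambda)=\frac1{|\Sigma_0|}\sum_{\sigma\in\Sigma_0}\sum_{p\in T}\sum_{p'\in\Pi_{f_\sigma}}e^{-|p+\lambda-p'|/(2R)}.$$
By (4), $\int\phi\le75k^2(8\pi nR^2)^n$. Call $p\in T$ *crowded* for $\sigma$ if
$$\sum_{\lambda\in\Gamma\setminus\{0\}}\ \sum_{p'\in\Pi_{f_\sigma}}e^{-|p+\lambda-p'|/(2R)}>1/e.$$
The average number of crowded points is at most $150ek(8\pi n/R^3)^n$. By Markov's inequality and (12), at least half of the $\sigma\in\Sigma_0$ have at most $k/(12R^2)^n$ crowded points. Among these, choose a largest family $\Sigma$ sharing the same set of crowded points. Then
$$|\Sigma|\ge2^{d-15k-1}/|\mathcal T|.\tag{13}$$

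Let $f=f_\sigma$ with $\sigma\in\Sigma$. If $p$ is not crowded and $z\in\Omega_p$, then
$$|\Lambda_f(\theta_z)-b_f(z)|\le\sum_{\lambda\ne0}|b_f(z+\lambda)|\le Ae^R\sum_{\lambda\ne0}\sum_{p'}e^{-|p+\lambda-p'|}\le Ae^{-R}.$$
The last step uses $\sum_is_i^{2R}\le(\sum_is_i)^{2R}$ for nonnegative $s_i$.

If $p$ is crowded, the definition of $b_f$ gives
$$b_f(p+w)=e^{i\pi\operatorname{Im}(p\cdot\bar w)-\pi|w|^2/2}F_p(\bar w),$$
where $F_p$ is entire and $|F_p(w)|\le Ae^{\pi|w|^2/2}$. Apply Cauchy's estimate on complex lines through the origin, at radius $2R$. For $|w|\le R$, the Taylor polynomial of $F_p$ of degree $11R^2$ then has error at most
$$Ae^{2\pi R^2}2^{-11R^2}\le Ae^{-R}.$$
This polynomial has at most $(12R^2)^n$ coefficients. The coefficients for all the crowded points therefore fit in one vector $\beta\in\mathbb C^k$.

Substitute these two approximations into the integral over $\Omega$, whose volume is at most $15k(\pi R^2)^n$. Let $g_t\in\Theta_1$ be the integral of $H_{x_t}(z)\theta_z$ over the uncrowded pieces. The crowded pieces contribute a linear form $L_t(\beta)$. Neither $g_t$ nor $L_t$ depends on $\sigma\in\Sigma$. Define
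$$y_t(a,c,\beta)=\sum_{j=1}^ka_jg_t(c_j)+L_t(\beta)-r_t.$$
By Step 1 and (12), at the parameters $(a,c,\beta)$ of $f_\sigma$ the complex number $\sigma_ty_t$ lies within $1/2$ of the interval $[1,2B]$.

*Step 3: linear independence.* Put $q=\lceil2\ln(2d)\rceil$ and
$$N(y)=\prod_{j=0}^{\lfloor\log_2(2B)\rfloor}(y+2^j)^q.$$
Suppose that $|y-s|\le1/2$ with $s\in[1,2B]$. Since $\operatorname{Re}y>0$, each ratio $|2^j-y|/|2^j+y|$ is at most one. For the index with $2^j\le s<2^{j+1}$, the ratio is at most $(s-2^{j-1})/(s+2^{j-1})\le3/5$. Hence $N(y)\ne0$ and $|N(-y)/N(y)|\le1/(2d)$.

For $\tau\in\Sigma$ let $\Phi_\tau=\prod_{t=1}^dN(\tau_ty_t)$, regarded as a function of $(a,c,\beta)$. At the parameters of $f_\sigma$,
$$\sum_{\tau\ne\sigma}|\Phi_\tau/\Phi_\sigma|\le\Big(1+\frac1{2d}\Big)^d-1<1.$$
The matrix of these evaluations is strictly diagonally dominant. The functions $\Phi_\tau$ are therefore linearly independent.

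*Step 4: counting dimensions.* Let $D=d\deg N\ge k$. Each $\Phi_\tau$ is a polynomial in $\beta$ of degree at most $D$. Its coefficients are symmetric functions of the $k$ pairs $(a_j,c_j)$. By Lemma 5, they are linear combinations of products
$$\prod_{j=1}^ka_j^{l_j}\vartheta_j(c_j),\qquad\sum_jl_j\le D,$$
where $\vartheta_j$ belongs to a fixed basis of $\Theta_{l_j}$, and $\vartheta_j=1$ if $l_j=0$. The symmetrisation of such a product depends only on the multiset of pairs $(l_j,\vartheta_j)$ with $l_j\ge1$.

For any $0<\eta\le1/2$ and $0<\zeta<1$, the generating function of these multisets bounds their number by
$$\eta^{-k}\zeta^{-D}\prod_{l\ge1}(1-\eta\zeta^l)^{-(lM)^n}\le\eta^{-k}\zeta^{-D}\exp\Big(2\eta\sum_{l\ge1}(lM)^n\zeta^l\Big).$$
Take $\zeta=e^{-k/D}$. Since $l^n\le n!\binom{l+n}n$, the last sum is at most
$$\frac{M^nn!}{(1-\zeta)^{n+1}}\le M^nn!\,(2D/k)^{n+1}=:V.$$
As $V\ge k$, we may take $\eta=k/(2V)$. Step 3 now gives
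$$|\Sigma|\le\binom{D+k}k\Big(\frac{2e^2V}k\Big)^k.$$

We have $M^n\le kR^{6n}$ and $q\le C(\ln(2k)+d/k)\le CRd/k$, so $D/k\le CR^2(d/k)^2$. Thus $\ln|\Sigma|\le Ckn\ln(Rd/k)$. Combining this with (13) and Lemma 3, where $J\le d$, yields
$$d/k\le Cn\ln(Rd/k).$$
Since $R\ge n$, it follows that $d\le Ckn\ln R$, as required. □

### 2.4 Generalisation Error Bound

Let $S$ consist of $m$ independent examples from any distribution on $\mathbb R^n\times[0,1]$. The true error is $\operatorname{err}(f)=\mathbb E(f(x)-y)^2$, and $\operatorname{err}_S(f)$ is the corresponding average over $S$. As in [9], $S_{\mathbf i}$ denotes the examples chosen as basis vectors, and $\bar S=S\setminus S_{\mathbf i}$.

We use the entropy theorem of Mendelson and Vershynin [17, Theorem 1]. It states that for any class $F$ bounded by one and any probability measure $\mu$, the covering numbers satisfy
$$\ln\mathcal N(\epsilon,F,L_2(\mu))\le C\operatorname{fat}_{\epsilon/C}(F)\ln(2/\epsilon),\qquad0<\epsilon<1.\tag{14}$$

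**Theorem 1.** *Let $K$ be a Gaussian kernel of any fixed width on $\mathbb R^n$, and let $0<\delta<1$. With probability at least $1-\delta$, the following holds simultaneously for all $1\le k<m$, all index sets $\mathbf i$ of size $k$, and all regressors $f=\sum_{i\in\mathbf i}\alpha_iK(x_i,\cdot)$. With $B=\max\{1,\sup_{\mathbb R^n}|f|\}$,*
$$\big|\operatorname{err}([f])-\operatorname{err}_{\bar S}([f])\big|\le\min\Big\{C_nB,\;C\sqrt{n\ln\big(n+\ln(ekB)\big)}\Big\}\sqrt{\frac km}+\sqrt{\frac{\ln(2/\delta)}{2m}}.$$
*Here $C$ is absolute and $C_n$ depends only on $n$.*

*Proof.* First fix $k$ and $B\ge1$. For independent uniform signs $\sigma_t$, let
$$\mathfrak R=\sup_{x_1,\dots,x_m}\frac1m\,\mathbb E\sup_{f\in G_{k,B}}\sum_{t=1}^m\sigma_t[f](x_t).$$
Clipping is 1-Lipschitz, and Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. The contraction inequality and Lemma 4 therefore give $\mathfrak R\le C_nB\sqrt{k/m}$.

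Clipping does not increase the fat-shattering dimension. Dudley's entropy integral, (14) and Lemma 6 give
$$\mathfrak R\le C\sqrt{\frac{kn}m}\int_0^1\sqrt{\ln\Big(n+\ln\frac{CkB}\epsilon\Big)\ln\frac2\epsilon}\;d\epsilon\le C\sqrt{\frac{kn\ln(n+\ln(ekB))}m}.$$

On $[0,1]$ the squared loss is 2-Lipschitz and takes values in $[0,1]$. Symmetrisation, contraction and McDiarmid's inequality (see [1]) show that, with probability at least $1-\delta'$,
$$\sup_{f\in G_{k,B}}\big|\operatorname{err}([f])-\operatorname{err}_S([f])\big|\le4\mathfrak R+\sqrt{\frac{\ln(2/\delta')}{2m}}.$$

Apply this to every $k\ge1$ and every $B=2^j$, $j\ge0$, with
$$\delta'=\frac{\delta}{k(k+1)(j+1)(j+2)}.$$
These probabilities sum to $\delta$. For a given $f$, round its $B$ up to a power of two. The union bound then adds at most $\sqrt{(\ln(k+1)+\ln(j+2))/m}$, which is absorbed by either term of the minimum. Finally, replacing $S$ by $\bar S$ changes the empirical error by at most $k/m\le\sqrt{k/m}$. □

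For $[0,1]$-valued regressors, the setting of Theorem 1 and Corollary 1 of [9], we have $B=1$ and $[f]=f$.

**Corollary 1.** *With probability at least $1-\delta$, every $f:\mathbb R^n\to[0,1]$ built from $k<m$ Gaussian basis vectors, by KPFP or any other algorithm, satisfies*
$$\operatorname{err}(f)\le\operatorname{err}_{\bar S}(f)+\min\Big\{C_n,\;C\sqrt{n\ln(n+\ln(ek))}\Big\}\sqrt{\frac km}+\sqrt{\frac{\ln(2/\delta)}{2m}}.$$

*Remark 1.* In fixed dimension, selecting the basis vectors from the data changes the worst-case estimation error by only a constant factor. The proof never uses the fact that the centres are training inputs, so the bound also holds with $\operatorname{err}_S$ when the centres are freely optimised. A width chosen from a finite grid fixed in advance is covered by a further union bound.

For the Gaussian kernel, $\sup|f|\le\|\mathbf w\|_2$, where $\|\mathbf w\|_2^2=\sum_{i,j\in\mathbf i}\alpha_i\alpha_jK(x_i,x_j)$. Corollary 2 of [9] is linear in this norm. Once predictions are clipped, the dependence becomes doubly logarithmic.

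**Corollary 2.** *With probability at least $1-\delta$, every regressor built from $k<m$ Gaussian basis vectors satisfies*
$$\operatorname{err}([f])\le\operatorname{err}_{\bar S}(f)+C\sqrt{\frac{kn\ln\big(n+\ln(ek(1+\|\mathbf w\|_2))\big)}m}+\sqrt{\frac{\ln(2/\delta)}{2m}}.$$

*Proof.* Use $B\le1+\|\mathbf w\|_2$ in Theorem 1. Since the outputs lie in $[0,1]$, clipping cannot increase the empirical error. □

## 3 Tightness of the Bound

Theorem 1 applies to every algorithm that selects basis vectors from the sample. The following lower bounds concern the same class of algorithms.

**Theorem 2.** *There are absolute constants $c_0,C_2,m_0>0$ such that the following holds for $m\ge m_0$. In each case below there is a distribution under which, with probability at least $c_0$, some regressor $f$ of the stated kind, built on $k$ basis vectors from $S$, satisfies*
$$\operatorname{err}([f])-\operatorname{err}_{\bar S}([f])\ge c_0\sqrt{d_*/m}.$$

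*(a) The kernel is Gaussian, $n\ge1$, $2\le k\le m^{1/3}$, $f:\mathbb R^n\to[0,1]$, and $d_*=k$.*

*(b) The kernel is Gaussian, $n\ge6$, $k\ge4$, $\ln B\ge C_2n^2$, $k(\ln B)^n\le m^{1/3}$, $\sup|f|\le B$, and $d_*=kn\ln\min\{k,\ln B\}$.*

*(c) The kernel is a suitable one on $\mathbb R$, depending on $k$ and $m$, with $K(x,x)\le1$. Here $1\le k\le m^{1/4}$, $f:\mathbb R\to[0,1]$, and $d_*=k\ln m$.*

*Proof.* Suppose we have points $x_1,\dots,x_d$ and a set $Z_0$ of candidate centres, with $d\ge2$ and $d,|Z_0|,k\le m^{1/3}$. Suppose also that, for every $I\subset\{1,\dots,d\}$, some $f_I$ with at most $k$ centres in $Z_0$ satisfies
$$f_I(x_t)\ge3/4\quad(t\in I),\qquad f_I(x_t)\le1/4\quad(t\notin I).\tag{15}$$
We first show that this forces an estimation error of order $\sqrt{d/m}$.

Set $y=0$. Generate an input by drawing an index from the disjoint union of $\{1,\dots,d\}$ and $Z_0$. Spread mass $m^{-3/5}$ uniformly over $Z_0$, and the rest uniformly over $\{1,\dots,d\}$. Let $D_i$ be the probability of index $i$ minus its empirical frequency, and take $I=\{t:D_t>0\}$. The $D_i$ sum to zero, so we may subtract $5/16$ from every loss. By (15),
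$$\operatorname{err}([f_I])-\operatorname{err}_S([f_I])\ge\frac14\sum_{t=1}^d|D_t|-\sum_{i\in Z_0}|D_i|.$$

Each $D_t$ has variance between $1/(4dm)$ and $1/(dm)$, and fourth moment at most a constant times its squared variance. Hence $\sum_t|D_t|$ has mean at least $C^{-1}\sqrt{d/m}$ and second moment at most $d/m$. By the Paley–Zygmund inequality, it exceeds half its mean with probability bounded below by an absolute constant.

The sum over $Z_0$ has mean at most $2m^{-3/5}$, and passing to $\bar S$ costs at most $k/m\le m^{-2/3}$. Both quantities are $o(m^{-1/2})$. All candidates occur in $S$ except with probability at most $m^{1/3}\exp(-m^{1/15})$. Padding with zero coefficients gives exactly $k$ basis vectors. It remains to arrange (15) in each case.

(a) Take $k$ points sufficiently far apart, let $Z_0$ consist of these same points, and put $f_I=0.9\sum_{t\in I}K(x_t,\cdot)$.

(b) We use the rectangle construction of Pach and Tardos [20] and the product idea of [8], with an embedding that keeps the margins under control.

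Fix $s\ge2$. A *switch* is a pair $(u,v)$ of binary strings of total length $s-1$, so there are $s2^{s-1}$ switches. A pair $(\xi,\eta)$ of strings of length $s$ *hits* $(u,v)$ if $u0$ is a prefix of $\xi$ and $v0$ is a prefix of $\eta$. Given a set $I$ of switches, assign to each $\xi\in\{0,1\}^s$ the string $\eta$ defined for $j=0,\dots,s-1$ by
$$\eta_{j+1}=\begin{cases}\xi_{s-j}&\text{if }(\xi_1\cdots\xi_{s-1-j},\ \eta_1\cdots\eta_j)\in I,\\1-\xi_{s-j}&\text{otherwise.}\end{cases}$$

These $2^s$ pairs hit exactly the switches in $I$. A hit with $|v|=j$ requires $\xi_{s-j}=\eta_{j+1}=0$, which forces $(u,v)\in I$. Conversely, let $(u,v)\in I$ with $|v|=j$, and start $\xi$ with $u0$. Choose its remaining digits in order, so that the rule holds at steps $j-1,\dots,0$ with $\eta_1\cdots\eta_j=v$. The resulting pair hits $(u,v)$.

Write $\langle u\rangle=\sum_iu_i10^{-i}$. The quantity $10^{|u|}|\langle\xi\rangle-\langle u\rangle|$ is at most $1/9$ if $u$ is a prefix of $\xi$, and at least $8/9$ otherwise. Therefore
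$$\tfrac12-100^{|u|+1}\big(\langle\xi\rangle-\langle u0\rangle\big)^2-100^{|v|+1}\big(\langle\eta\rangle-\langle v0\rangle\big)^2$$
is positive for a hit and at most $-1/4$ otherwise. This expression is the inner product of $(1,\langle\xi\rangle,\langle\xi\rangle^2,\langle\eta\rangle,\langle\eta\rangle^2)$ with a *switch vector* in $\mathbb R^5$ of norm at most $C\,100^s$.

Use $\nu=\lfloor(n-1)/5\rfloor$ blocks of five coordinates. Each input has a switch vector in one block and zeros in the others. Its last coordinate is chosen so that all inputs have a common norm, at most $C\,100^s$. Given a set of switches in each block, form one centre for each $\xi$ by concatenating the $\nu$ corresponding vectors and padding with zeros. Over all choices there are at most $4^{s\nu}$ candidate centres.

Scale all inputs and centres by $\sqrt{2s}$. Give centre $c$ the coefficient $e^{\pi(|x|^2+|c|^2)}$, where $|x|$ is the common norm of the inputs. Its contribution at an input $x$ is then $e^{2\pi x\cdot c}$. The sum of the contributions is at least one on the chosen switches, and at most $2^se^{-\pi s}<1/8$ on the others. The coefficients sum to at most $\exp(nC^s)$.

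Now take $\lfloor k/2^s\rfloor$ sufficiently distant translates of this configuration, with
$$s=\max\{2,\lfloor c_1\ln\min\{k,\ln B\}\rfloor\}.$$
For a small absolute $c_1$ and a large absolute $C_2$, we have $2^s\le k$ and $\sup|f_I|\le1+\exp(nC^s)\le B$. We also have $d,|Z_0|\le k(\ln B)^n$. Condition (15) holds with $d\ge k\nu s/4$, which has the required order.

(c) Let $s=\lfloor\frac1{12}\log_2m\rfloor$, and split the coordinates of $\mathbb R^{ks}$ into $k$ blocks of size $s$. Take the $d=ks$ coordinate vectors as the features of $x_1,\dots,x_d$. As candidate features take the vectors $s^{-1}\mathbf 1_J$, where $J$ is a subset of one block. There are at most $k2^s\le m^{1/3}$ of these. Assign all the features to distinct real numbers, map every other real number to zero, and let $K$ be the resulting kernel. The function $f_I=\langle\mathbf 1_I,\cdot\rangle$ is a combination of $k$ candidates, takes values in $[0,1]$, and satisfies (15). □

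Part (a) shows that Corollary 1 has the optimal order in fixed dimension. Part (b) matches the second bound of Theorem 1 up to an absolute constant when $n\ge6$, $\max\{C_2n^2,\ln k\}\le\ln B\le k$, and $m$ is as large as stated. In that range the worst-case estimation error has order exactly $\sqrt{kn\ln\ln B/m}$. Part (c) shows that the order of (2) is optimal over arbitrary kernels when $k\le m^{1/4}$.

## 4 Conclusions

The logarithm in the bound of Diethe and Hussain is necessary for arbitrary kernels, but it can be removed for the Gaussian kernel used in their experiments. In fixed dimension, bounded Gaussian regressors with $k$ basis vectors generalise at the optimal rate $\sqrt{k/m}$. For clipped regressors, the size of the weights enters only through a double logarithm, and the dependence on the supremum is sharp in the range of Theorem 2.

These results concern rates, and we have not optimised the constants. In particular, the proof of Lemma 4 gives $C_n=\exp(O(n^{3/2}))$. It remains open whether the rate $\sqrt{k/m}$ holds with a constant polynomial in $n$. Corollary 1 achieves this up to a factor of order $\sqrt{\ln\ln k}$.
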